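\documentclass[nopreprintline]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\BC}{\mathbb{C}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\syn}{\mathsf{Syn}}
\newcommand{\pow}{\mathsf{Pow}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\alive}{\mathsf{alive}}
\newcommand{\dead}{\mathsf{dead}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Completeness for Synergistic Knowledge by Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic of synergistic knowledge of Cachin, Lehnherr, and Studer has a
modality for each family of groups of agents and is interpreted on
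semi-simplicial sets. Its axiom system $\syn$ was proved complete by building a
canonical Kripke model, unravelling it, taking a quotient, and translating the
result into a complex. We give a short proof of soundness and completeness that
writes down a simplicial countermodel directly. The truth value of each relevant
modal formula is split into one-bit shares, and every face is named by the
shares it holds. We work in the original setting of finitely many agents, at
least one of which is alive in each world. The countermodel is finite, so the
proof also yields the finite model property and decidability.
\end{abstract}
\maketitle

\section{Introduction}
In a simplicial model of epistemic logic, a world is a simplex, and an agent
confuses two worlds if they have that agent's vertex in common (cf.~Goubault,
Ledent, and Rajsbaum~\cite{GLR21}). Goubault et al.~\cite{GKLR23} extend this
semantics to semi-simplicial sets, where two worlds may share the vertices of a
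group without sharing the face of that group. Cachin, Lehnherr, and
Studer~\cite{CLS24} go on to attach a modality $[G]$ to every \emph{set} $G$ of
groups. The formula $[G]\phi$ says that $\phi$ holds in all worlds that share
the faces listed in $G$ with the present one. Their main theorem states that the
axiom system $\syn$ is sound and complete for this semantics.

Completeness meets two obstacles. First, the relation for $G$ must be the
intersection of the relations for the members of $G$, which fails in the
canonical Kripke model. Second, the model must be proper, that is, a world must
be determined by its faces. The proof in~\cite{CLS24}, which is the only one for
$\syn$ that we know of, takes four stages and twenty lemmas. It builds the
canonical model, unravels it into histories, passes to a proper quotient, and
runs an algorithm that glues simplices along an enumeration of the worlds.

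The first obstacle is familiar from distributed knowledge (cf.~Fagin, Halpern,
and Vardi~\cite{FHV92}), where other ways around it are known. W\'ang and
{\AA}gotnes~\cite{WA20} build a tree-like model directly from paths of maximal
consistent sets. Alternatively, one can take many copies of each world, an idea
found already in Gargov and Passy~\cite{GP90}. The construction closest to ours
is that of Balbiani~\cite[proof of Proposition~8]{Bal25}; see also Balbiani and
van Ditmarsch~\cite{BvD24}. There, a copy of a world carries a set of worlds for
each group and agent, these sets are added up by symmetric difference, and a sum
is corrected at an agent outside the group under consideration. We borrow this
use of sums and the correction step. Both methods produce a Kripke model. For
$\syn$, such a model would still have to be made proper and converted into a
complex with countably many faces.

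In this paper, we remove both obstacles with one construction. The truth value
of a formula $[G]\psi$ is treated as a secret that is shared among the members
of $G$: each member holds a bit, and the secret is the parity of these bits. The
face of a group is \emph{defined} to be the table of bits held by its subgroups.
Passing to a subface then means restricting a table, so the simplices form a
complex from the start. One lemma, proved by flipping bits, shows that the
modalities behave correctly, and the same lemma shows that the valuation is well
defined. No paths, bisimulations, quotients, or translations occur. Apart from
routine reasoning in normal modal logic, we rely only on Lindenbaum's lemma.
Since finitely many bits suffice, we also obtain finite countermodels, which
unravelling does not provide.

As in~\cite{CLS24}, there are finitely many agents and every world has a live
agent. The displayed definitions of~\cite{CLS24} do not quite enforce the latter
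assumption. Remarks~\ref{rem:empty} and~\ref{rem:literal} show that, read
literally, they still give completeness, while soundness needs a restriction on
worlds without agents.

Sections~\ref{sec:simplicial} and~\ref{sec:logic} recall the structures and the
logic and prove soundness. Section~\ref{sec:example} illustrates the idea, and
Section~\ref{sec:completeness} contains the completeness proof.
Sections~\ref{sec:conclusion} and~\ref{sec:future} close with a summary and a
question.

\section{Simplicial structures}\label{sec:simplicial}
The notions in this section and the next are those of~\cite{CLS24}. Fix a finite
non-empty set $\ag$ of agents. For $A\subseteq\ag$, let
$\overline{A}:=\pow(A)\setminus\{\emptyset\}$. An \emph{agent pattern} is a
possibly empty subset of $\overline{\ag}$. For patterns $G$ and $H$, we write
$H\preceq G$ if every member of $H$ is contained in some member of $G$, and we
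put
\[
G^C:=\{B\in\overline{\ag}\mid B\text{ is contained in no member of }G\}.
\]
Thus $H\preceq G$ if and only if $H\cap G^C=\emptyset$.

\begin{definition}[Simplex]\label{def:simplex}
A \emph{simplex} is a set of the form
\[
S=\{(A,s(A))\mid A\subseteq A_S\},
\quad\text{where }\emptyset\neq A_S\subseteq\ag
\text{ and }s:\pow(A_S)\to\BN.
\]
We call $(A,s(A))$ the \emph{$A$-face} of $S$.
\end{definition}

Conditions $\mathsf{S}1$--$\mathsf{S}3$ of~\cite{CLS24} describe exactly the
sets of this form, except that they also admit $A_S=\emptyset$; see
Remark~\ref{rem:empty}.

\begin{definition}[Complex]
A \emph{complex} is a set $\BC$ of simplices with the following property.
\begin{itemize}
\item[$\mathsf{C}$:] If $S,T\in\BC$ have the same $A$-face, then they have the
same $B$-face for every $B\subseteq A$.
\end{itemize}
\end{definition}

\begin{definition}[Indistinguishability]
We write $S\sim_G T$ if, for every $A\in G$, the $A$-faces of $S$ and $T$ exist
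and are equal.
\end{definition}

\section{Logic}\label{sec:logic}
Formulas are built from a countable set $\prop$ of atoms by
\[
\phi::=p\mid\neg\phi\mid\phi\land\phi\mid[G]\phi,
\]
where $G$ ranges over agent patterns. Besides the usual Boolean abbreviations,
we use
\[
\alive(G):=\neg[G]\bot
\qquad\text{and}\qquad
\dead(G):=\bigwedge_{B\in G}\neg\alive(\{B\}).
\]
The rules of $\syn$ are modus ponens and necessitation for each $[G]$. Its axioms
are the propositional tautologies and
\begin{gather}
[G](\phi\to\psi)\to([G]\phi\to[G]\psi)\tag{K}\\
\phi\to[G]\neg[G]\neg\phi\tag{B}\\
{[G]}\phi\to[G][G]\phi\tag{4}\\
\alive(G)\to([G]\phi\to\phi)\tag{T}\\
\alive(G)\land\dead(G^C)\land\phi\to[G](\dead(G^C)\to\phi)\tag{P}\\
\textstyle\bigvee_{G\neq\emptyset}\alive(G)\tag{NE}\\
{[G]}\phi\to[H]\phi\quad\text{if }G\subseteq H\tag{Mono}\\
{[G\cup\{B\}]}\phi\to[G]\phi
\quad\text{if }\emptyset\neq B\subseteq A\in G\tag{Equiv}\\
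\alive(G)\land\alive(H)\to\alive(G\cup H)\tag{Union}\\
\alive(G)\to\alive(\{A\cup B\})\quad\text{if }A,B\in G.\tag{Clo}
\end{gather}
Derivability in $\syn$ is denoted by $\vdash$.

\begin{definition}[Simplicial model, truth]
A \emph{simplicial model} $\CC=(\BC,L)$ consists of a complex $\BC$ and a map
$L:\BC\to\pow(\prop)$. For $S\in\BC$, we let $\CC,S\Vdash p$ if and only if
$p\in L(S)$, treat $\neg$ and $\land$ classically, and set
\[
\CC,S\Vdash[G]\phi\quad\text{iff}\quad
\CC,T\Vdash\phi\text{ for all }T\in\BC\text{ with }S\sim_G T.
\]
A formula $\phi$ is \emph{valid}, written $\Vdash\phi$, if it is true at every
simplex of every simplicial model.
\end{definition}

\begin{remark}[Empty worlds]\label{rem:empty}
The stated purpose of (NE) in~\cite{CLS24} is to rule out worlds without live
agents. This is why we require $A_S\neq\emptyset$ in
Definition~\ref{def:simplex} and $G\neq\emptyset$ in (NE). The displayed
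definitions of~\cite{CLS24} omit both requirements. Some restriction is needed
for soundness: otherwise $\{(\emptyset,0)\}$ and $\{(\emptyset,1)\}$ form a
complex, and making $p$ true in only one of them refutes (P) for $G=\emptyset$.
Our proof covers the literal definitions as well; see Remark~\ref{rem:literal}.
\end{remark}

\begin{theorem}[Soundness]\label{thm:sound}
If $\vdash\varphi$, then $\Vdash\varphi$.
\end{theorem}
\begin{proof}
The tautologies and (K) are valid and the rules preserve validity, as in any
relational semantics. Each $\sim_G$ is symmetric and transitive, which gives (B)
and (4). The equivalences
\[
\CC,S\Vdash\alive(G)\quad\text{iff}\quad G\subseteq\overline{A_S}
\quad\text{iff}\quad S\sim_G S
\]
give (T), (NE), (Union), and (Clo). Axiom (Mono) follows from the definition of
$\sim_G$, and (Equiv) from Condition~$\mathsf{C}$.

For (P), let $\alive(G)\land\dead(G^C)$ be true at $S$. Since $\alive(\{A_S\})$
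is true at $S$, we have $A_S\notin G^C$. Together with
$G\subseteq\overline{A_S}$, this makes $A_S$ the largest member of $G$. If
$S\sim_G T$ and $\dead(G^C)$ is true at $T$, then the same reasoning applies to
$T$. Hence $A_S=A_T\in G$, so $S$ and $T$ have the same $A_S$-face. By
Condition~$\mathsf{C}$, we get $S=T$.
\end{proof}

\section{Example}\label{sec:example}
The mechanism of the proof is already visible with two agents.

\begin{example}[Sharing one bit]
Let $\ag=\{a,b\}$ and $G=\{\{a\},\{b\}\}$. We want $G$ to know whether $p$ holds,
although neither agent does. One world with $p$ and one without are not enough.
They would have to share both vertices, and then $G$ would confuse them too.
Instead, take the four edges of a square,
\[
S_{ij}=\bigl\{(\emptyset,0),\ (\{a\},i),\ (\{b\},j),\ (\{a,b\},2i+j)\bigr\}
\qquad(i,j\in\{0,1\}),
\]
and let $p$ be true at $S_{ij}$ if and only if $i+j$ is even. The two bits
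together determine $p$. If only one bit is kept fixed, then $p$ can be changed by
flipping the other.
\end{example}

This is the parity trick behind Chaum's dining cryptographers~\cite{Cha88},
whose simplicial model appears in~\cite[Example~2]{CLS24}. We now apply it to
many formulas at once.

\section{Completeness of $\syn$}\label{sec:completeness}
We first collect three consequences of the axioms. Then we define the
countermodel and prove its truth lemma.

\subsection{Maximal consistent sets}
The letters $\Gamma$ and $\Delta$ denote maximal $\syn$-consistent sets of
formulas. Such sets contain all theorems and respect the Boolean connectives,
and by Lindenbaum's lemma every consistent set extends to one
(cf.~\cite[Section~4.2]{BRV01}). Two sets \emph{agree} on a formula if both or
neither contain it.

\begin{lemma}\label{lem:mono}
If $H\preceq G$, then $\vdash[H]\psi\to[G]\psi$.
\end{lemma}
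\begin{proof}
Pass from $[H]\psi$ to $[G\cup H]\psi$ by (Mono), and remove the members of
$H\setminus G$ one at a time by (Equiv).
\end{proof}

\begin{lemma}\label{lem:alive}
For every $\Gamma$, there is a non-empty $A_\Gamma\subseteq\ag$ such that, for
all patterns $G$,
\[
\alive(G)\in\Gamma\quad\text{iff}\quad G\subseteq\overline{A_\Gamma}.
\]
\end{lemma}
\begin{proof}
Let $M$ be the union of all patterns $G$ with $\alive(G)\in\Gamma$, and let
$A_\Gamma:=\bigcup M$. This gives the direction from left to right. By (NE) and
(Union), we have $M\neq\emptyset$ and $\alive(M)\in\Gamma$. By (Clo), $M$ is
closed under binary unions, so $A_\Gamma\in M$. Hence
$G\subseteq\overline{A_\Gamma}$ implies $G\preceq M$, and Lemma~\ref{lem:mono}
with $\psi=\bot$ yields $\alive(G)\in\Gamma$.
\end{proof}

\begin{lemma}\label{lem:witness}
If $[G]\psi\notin\Gamma$, then there is a $\Delta$ with $\psi\notin\Delta$ that
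agrees with $\Gamma$ on all formulas $[H]\chi$ with $H\preceq G$.
\end{lemma}
\begin{proof}
The set $\{\theta\mid[G]\theta\in\Gamma\}\cup\{\neg\psi\}$ is consistent, since
otherwise necessitation and (K) would give $[G]\psi\in\Gamma$. Extend it to
$\Delta$. Let $H\preceq G$, and let $\theta$ be whichever of $[H]\chi$ and
$\neg[H]\chi$ lies in $\Gamma$. Then $\vdash\theta\to[H]\theta$. In the first
case this is (4). In the second, (B) gives $\vdash\theta\to[H]\neg[H][H]\chi$,
and (4) gives $\vdash\neg[H][H]\chi\to\theta$. By Lemma~\ref{lem:mono}, we obtain
$[G]\theta\in\Gamma$, and so $\theta\in\Delta$.
\end{proof}

\subsection{The countermodel}
Fix a formula $\varphi$ with $\nvdash\varphi$ and a maximal consistent set
$\Gamma_0$ with $\varphi\notin\Gamma_0$. Let $\Sigma$ be the finite set that
consists of the subformulas of $\varphi$ of the form $[G]\psi$ and of the
formulas
\begin{equation}\label{eq:extra}
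[G](\dead(G^C)\to p),\quad
\text{where $G=\overline{A}$, $A\subseteq\ag$, and $p$ occurs in $\varphi$.}
\end{equation}

\begin{definition}[State]
A \emph{state} is a pair $(\Gamma,x)$ of a maximal consistent set $\Gamma$ and a
table $x:\overline{\ag}\times\Sigma\to\{0,1\}$ such that, for every
$\theta=[G]\psi$ in $\Sigma$,
\begin{equation}\label{eq:parity}
\Gamma\text{ and }\Gamma_0\text{ agree on }\theta
\quad\text{iff}\quad
\sum_{A\in G}x(A,\theta)\text{ is even.}
\end{equation}
\end{definition}

For instance, $(\Gamma_0,0)$ is a state, where $0$ is the zero table. For
$A\subseteq\ag$, let $x_A$ be the restriction of $x$ to
$\overline{A}\times\Sigma$. There are only finitely many such restrictions, and
we identify them with distinct natural numbers. Define
\[
S(\Gamma,x):=\{(A,x_A)\mid A\subseteq A_\Gamma\},
\qquad
\BC:=\{S(\Gamma,x)\mid(\Gamma,x)\text{ is a state}\}.
\]
Then $\BC$ is a finite set of simplices. It is a complex because $x_A$ determines
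$x_B$ for $B\subseteq A$. By Lemma~\ref{lem:alive}, we have
$S(\Gamma,x)\sim_G S(\Delta,y)$ if and only if
\begin{equation}\label{eq:sim}
\alive(G)\in\Gamma\cap\Delta
\quad\text{and}\quad x_A=y_A\text{ for all }A\in G.
\end{equation}

\begin{lemma}[Sharing]\label{lem:sharing}
Let $(\Gamma,x)$ be a state and $[G]\psi\in\Sigma$. Then $[G]\psi\in\Gamma$ if
and only if $\psi\in\Delta$ for all states $(\Delta,y)$ with
$S(\Gamma,x)\sim_G S(\Delta,y)$.
\end{lemma}
\begin{proof}
Let $[G]\psi\in\Gamma$ and $S(\Gamma,x)\sim_G S(\Delta,y)$. By \eqref{eq:sim},
the sum in \eqref{eq:parity} for $[G]\psi$ is the same for $x$ and $y$. Thus
$[G]\psi\in\Delta$. As $\alive(G)\in\Delta$, axiom (T) gives $\psi\in\Delta$.

Now let $[G]\psi\notin\Gamma$, and take $\Delta$ from Lemma~\ref{lem:witness}, so
that $\psi\notin\Delta$. Since $\vdash[G]\bot\to[G]\psi$, we have
$[G]\bot\notin\Gamma$. The two sets agree on $[G]\bot$, hence
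$\alive(G)\in\Gamma\cap\Delta$. For each $\theta=[H]\chi$ in $\Sigma$ on which
$\Gamma$ and $\Delta$ disagree, we have $H\not\preceq G$; choose one
$B\in H\cap G^C$ and flip the bit $x(B,\theta)$. Call the resulting table $y$.
The parity in \eqref{eq:parity} has changed for exactly those $\theta$ on which
$\Gamma$ and $\Delta$ disagree, so $(\Delta,y)$ is a state. No chosen $B$ is
contained in a member of $G$, so $x_A=y_A$ for all $A\in G$. By \eqref{eq:sim},
we conclude $S(\Gamma,x)\sim_G S(\Delta,y)$.
\end{proof}

Different states can give the same simplex. Axiom (P) makes this harmless.

\begin{lemma}\label{lem:atoms}
If two states satisfy $S(\Gamma,x)=S(\Delta,y)$, then $\Gamma$ and $\Delta$ agree
on every atom $p$ that occurs in $\varphi$.
\end{lemma}
\begin{proof}
We have $A_\Gamma=A_\Delta$. For $G:=\overline{A_\Gamma}$, it follows that
$S(\Gamma,x)\sim_G S(\Delta,y)$, and both sets contain
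$\alive(G)\land\dead(G^C)$ by Lemma~\ref{lem:alive}. If $p\in\Gamma$, then (P)
puts the formula \eqref{eq:extra} into $\Gamma$. Lemma~\ref{lem:sharing} gives
$(\dead(G^C)\to p)\in\Delta$, and so $p\in\Delta$. The converse follows by
exchanging the two states.
\end{proof}

We may therefore define a simplicial model $\CC:=(\BC,L)$ by
\[
L(S(\Gamma,x)):=\{p\in\Gamma\cap\prop\mid p\text{ occurs in }\varphi\}.
\]

\begin{lemma}[Truth lemma]\label{lem:truth}
For every subformula $\psi$ of $\varphi$ and every state $(\Gamma,x)$,
\[
\CC,S(\Gamma,x)\Vdash\psi\quad\text{iff}\quad\psi\in\Gamma.
\]
\end{lemma}
\begin{proof}
We use induction on $\psi$. Atoms are covered by the definition of $L$, and
Boolean connectives by maximal consistency. By the induction hypothesis,
$[G]\chi$ is true at $S(\Gamma,x)$ if and only if $\chi\in\Delta$ for all states
$(\Delta,y)$ with $S(\Gamma,x)\sim_G S(\Delta,y)$. By Lemma~\ref{lem:sharing},
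this is equivalent to $[G]\chi\in\Gamma$.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $\ag$ be finite, and let simplices and \textup{(NE)} be as above, so that
every world has a live agent. For every formula $\varphi$, we have
$\vdash\varphi$ if and only if $\Vdash\varphi$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. If $\nvdash\varphi$, then $\varphi$ is
false at $S(\Gamma_0,0)$ by Lemma~\ref{lem:truth}.
\end{proof}

\subsection{Consequences and variants}

\begin{corollary}[Finite models]\label{cor:finite}
In the setting of Theorem~\ref{thm:main}, let $n=|\ag|$ and let $\varphi$ have
$m$ subformulas. If $\nvdash\varphi$, then $\varphi$ fails in a simplicial model
with at most $N=2^{4^n m}$ simplices. Consequently, $\syn$ is decidable.
\end{corollary}
\begin{proof}
The simplex $S(\Gamma,x)$ depends only on $A_\Gamma$ and $x$, and
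$|\Sigma|\leq 2^n m$. Hence $|\BC|\leq 2^n\cdot 2^{(2^n-1)2^n m}\leq N$. In a
complex with at most $N$ simplices, the $A$-faces can be renumbered, for each
$A$, with indices below $N$. Since only the atoms of $\varphi$ matter,
$\vdash\varphi$ can be decided by inspecting a computable finite list of models.
\end{proof}

\begin{remark}[The literal definitions]\label{rem:literal}
Suppose that we admit simplices with $A_S=\emptyset$ and add the disjunct
$G=\emptyset$ to (NE). In Lemma~\ref{lem:alive}, $M$ may now be empty. In that
case (NE) gives $\alive(\emptyset)\in\Gamma$, and the equivalence holds with
$A_\Gamma=\emptyset$. The rest of the completeness proof is unchanged. Moreover,
$x_\emptyset$ is always the empty table, so the countermodel has at most one
simplex without agents.

On complexes with at most one such simplex, soundness holds as well. Axiom (NE)
is true by its new disjunct. Our argument for (P) applies if $G\neq\emptyset$,
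because $\alive(G)$ then provides a live agent. If $G=\emptyset$, then
$\dead(G^C)$ says that $S$ and $T$ have no agents, and so $S=T$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
A countermodel for $\syn$ can be given in closed form, with restrictions of
tables of bits as its faces. The proof rests on two properties of parity: all
shares together determine a secret, and any single share can change it. They are
the two directions of Lemma~\ref{lem:sharing}. Properness needs no construction
of its own, since axiom (P) turns it into an instance of that lemma.

\section{Future Work}\label{sec:future}
The bound in Corollary~\ref{cor:finite} is singly exponential in the formula but
doubly exponential in the number of agents. We have not tried to optimise it. It
would be interesting to determine the size of the smallest countermodels, and
the complexity of $\syn$, when the set of agents is part of the input.

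\begin{thebibliography}{10}

\bibitem{Bal25}
P.~Balbiani.
\newblock Intuitionistic modal logics: epistemic reasoning with distributed
knowledge.
\newblock arXiv:2509.13038, 2025.

\bibitem{BvD24}
P.~Balbiani and H.~van Ditmarsch.
\newblock Towards dynamic distributed knowledge.
\newblock In \emph{Advances in Modal Logic}, volume~15. College Publications,
2024.

\bibitem{BRV01}
P.~Blackburn, M.~de~Rijke, and Y.~Venema.
\newblock \emph{Modal Logic}.
\newblock Cambridge University Press, 2001.

\bibitem{CLS24}
C.~Cachin, D.~Lehnherr, and T.~Studer.
\newblock Synergistic knowledge.
\newblock arXiv:2403.18646v1, 2024.

\bibitem{Cha88}
D.~Chaum.
\newblock The dining cryptographers problem: unconditional sender and recipient
untraceability.
\newblock \emph{Journal of Cryptology}, 1(1):65--75, 1988.

\bibitem{FHV92}
R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi.
\newblock What can machines know? On the properties of knowledge in distributed
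systems.
\newblock \emph{Journal of the ACM}, 39(2):328--376, 1992.

\bibitem{GP90}
G.~Gargov and S.~Passy.
\newblock A note on Boolean modal logic.
\newblock In P.~Petkov, editor, \emph{Mathematical Logic}. Plenum Press, 1990.

\bibitem{GKLR23}
\'E.~Goubault, R.~Kniazev, J.~Ledent, and S.~Rajsbaum.
\newblock Semi-simplicial set models for distributed knowledge.
\newblock In \emph{Proceedings of LICS}, 2023. arXiv:2303.14976.

\bibitem{GLR21}
\'E.~Goubault, J.~Ledent, and S.~Rajsbaum.
\newblock A simplicial complex model for dynamic epistemic logic to study
distributed task computability.
\newblock \emph{Information and Computation}, 278:104597, 2021.

\bibitem{WA20}
Y.~N. W\'ang and T.~{\AA}gotnes.
\newblock Simpler completeness proofs for modal logics with intersection.
\newblock arXiv:2004.02120, 2020.

\end{thebibliography}
\end{document}
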